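\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\def\p{\partial}
\def\d{\mathrm{d}}
\def\E{\mathbb{E}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}

\begin{document}

\title{Higher Order Derivatives of Entropy under Stable Noise:\\ A Logarithmic Law on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a real random variable with $\E\log(1+|X|)<\infty$, and let $L_t$ be an independent stable L\'evy process on the line with index $\alpha$ and skewness $\beta$. For Gaussian noise, Cheng and Geng proved that the first four derivatives of $h(X+L_t)$ alternate in sign for every input, and Gu and Sellke showed that the fifth need not. We determine, up to absolute constant factors, how many orders are signed for every input when the noise is stable. If $\delta=|\alpha-1|+|\beta|$ is positive, this number is of order $\log(4/\delta)$. Thus the Cheng--Geng inequalities extend to any prescribed order $m$ on a neighborhood of the Cauchy law, and the largest such neighborhood has radius $e^{-\Theta(m)}$. The lower bound comes from an approximate sum of squares whose error is controlled uniformly over all inputs and scales. The matching counterexamples are built from three Fourier modes.
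\end{abstract}

\section{Introduction}

The differential entropy of a real random variable $Y$ with density $f$ is
\[
h(Y):=-\int f(x)\log f(x)\,\d x .
\]
Let $Z$ be a standard Gaussian variable independent of $X$. Costa's entropy power inequality \cite{Costa} rests on formulas for the first two derivatives of $h(X+\sqrt tZ)$, which are nonnegative and nonpositive respectively. Cheng and Geng \cite{CG} wrote the third and fourth derivatives as signed sums of squares. They conjectured that the signs alternate at all orders, a question that goes back to McKean \cite{McKean}.

Later work gave the third order in dimensions up to four \cite{GYG}, five orders for log-concave inputs \cite{ZAG,Wang}, and the log-convexity of Fisher information on the line \cite{LNW}. The conjecture itself is false. Gu and Sellke \cite{GS} found an input that violates the fifth order. Zou, Fan, Gao and Wang disproved log-convexity in the plane \cite{Hex} and gave explicit log-concave counterexamples at large orders \cite{ZFGW}. For Gaussian noise and arbitrary inputs on the line, the number of signed orders is therefore exactly four.

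Cheng and Geng presented their inequalities as properties of the Gaussian law. This suggests keeping the input arbitrary and asking how the number four depends on the noise. The stable laws are the natural family, since for them $X+t^{1/\alpha}Z$ is again a convolution flow, up to translation. Two orders are always signed, by the submodularity of the entropy of independent sums \cite{Madiman}. The first derivative has been studied through de Bruijn identities and nonlocal Fisher information \cite{Johnson,MZ}. For non-Gaussian stable noise, the literature known to us stops at the second order.

In this paper we find the number of signed orders, up to absolute constant factors, throughout the stable family on the line. It grows like the logarithm of the reciprocal distance to the Cauchy law. The main difficulty is the lower bound. A small change of $\alpha$ changes the order of the generator, so it is not a small perturbation on inputs with many scales. Moreover, the entropy derivatives contain high negative powers of the density. We represent the $m$-th derivative as an integral over all scales, and estimate it with a total loss that is only exponential in $m$. A counterexample shows that an exponential loss is necessary.

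Section~\ref{sec:main} states the results and Section~\ref{sec:prelim} prepares the calculus. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the two bounds. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss what remains open and conclude. The technical estimates are proved in the Appendix.

\section{The high-order derivatives}\label{sec:main}

For $0<\alpha\le2$ and $|\beta|\le1$, put
\begin{equation}\label{eq:psi}
\gamma:=\beta(1-\alpha)\tan\frac{\pi\alpha}{2},\qquad
\psi(\xi):=|\xi|^\alpha+i\gamma\xi\,\frac{|\xi|^{\alpha-1}-1}{\alpha-1}.
\end{equation}
At $\alpha=1$ these are read as limits, so $\gamma=2\beta/\pi$ and the quotient is $\log|\xi|$. Let $L_t$ be the L\'evy process with $\E e^{i\xi L_t}=e^{-t\psi(\xi)}$. This is Zolotarev's continuous parametrization \cite{Zol}. It covers every nondegenerate stable process on the line, up to a drift and a change of time unit. The Gaussian case is $\alpha=2$, and the Cauchy case is $(\alpha,\beta)=(1,0)$. Set
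\[
\delta:=|\alpha-1|+|\beta|\in[0,2].
\]
An \emph{input} is a real random variable $X$, independent of $L$, with $\E\log(1+|X|)<\infty$. It need not have a density. For every input, $h(X+L_t)$ is finite for $t>0$.

\begin{Definition}
$M(\alpha,\beta)$ is the supremum of the integers $m$ such that
\begin{equation}\label{eq:signed}
(-1)^{n-1}\Delta_\tau^n\,h(X+L_t)\ge0
\end{equation}
for every input, all $t,\tau>0$ and all $1\le n\le m$. Here $\Delta_\tau$ is the forward difference in $t$ with step $\tau$.
\end{Definition}

When the derivatives exist, \eqref{eq:signed} is equivalent to $(-1)^{n-1}\p_t^nh(X+L_t)\ge0$ for all $t>0$. Differences only spare us a discussion of smoothness far from the Cauchy law. In this notation, \cite{CG} and \cite{GS} together say that $M(2,0)=4$.

\begin{Theorem}\label{thm:lower}
There is an absolute constant $C_1$ with the following property. If $m\ge1$ and $\delta\le e^{-C_1m}$, then for every input $h(X+L_t)$ is $m$ times continuously differentiable on $t>0$, and
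\[
(-1)^{n-1}\frac{\p^n}{\p t^n}h(X+L_t)\ge0,\qquad 1\le n\le m,\quad t>0 .
\]
\end{Theorem}

\begin{Theorem}\label{thm:upper}
There is an absolute constant $C_2$ such that, whenever $\delta>0$, inequality \eqref{eq:signed} fails at some order
\[
n\le280\log(1/\delta)+C_2
\]
for an input with a bounded, compactly supported density.
\end{Theorem}

Since adding independent noise never decreases entropy, $M\ge1$. The two theorems therefore give the following.

\begin{Corollary}\label{cor:law}
There are absolute constants $c,C>0$ such that, for all $(\alpha,\beta)\ne(1,0)$,
\[
c\log\frac4\delta\le M(\alpha,\beta)\le C\log\frac4\delta .
\]
\end{Corollary}

At $\delta=0$ all error terms in the proof of Theorem~\ref{thm:lower} vanish, and every order is signed. That endpoint is elementary, as is the mere finiteness of $M$ elsewhere, and we claim no novelty for either. The contribution is the uniform estimate for $\delta>0$ and its matching converse.

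\section{Preliminaries}\label{sec:prelim}

\underline{Notation}: The letters $c,C$ denote positive absolute constants that may change from line to line. Constants in $O(\cdot)$ may depend on all fixed data. We write $\hat g(\xi)=\int g(x)e^{i\xi x}\d x$, $g_r(x)=r^{-1}g(x/r)$ for dilations of kernels, and $[z^aw^b]$ for a coefficient of a formal power series. Put
\[
\Phi(y):=y\log y,\qquad H(t):=-h(X+L_t).
\]
In this section, Section~\ref{sec:lower} and the Appendix, $N\ge10$ is an integer and $\delta\le\delta_0/N$, where $\delta_0$ is a small absolute constant. In particular $|\gamma|\le C\delta$.

\subsection{The scale family}

From \eqref{eq:psi},
\begin{equation}\label{eq:scale}
\psi(r\xi)=r^\alpha\psi(\xi)+i\gamma\,\frac{r^\alpha-r}{\alpha-1}\,\xi,\qquad
\xi\psi'(\xi)=\alpha\psi(\xi)+i\gamma\xi .
\end{equation}
Let $r=t^{1/\alpha}$, and let $f=f(x,t)$ be the density of $X+rL_1$. By \eqref{eq:scale} it is a translate of the density of $X+L_t$, so $H(t)=\int\Phi(f)\,\d x$.

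At time $t$, let $T$ be the operator with Fourier multiplier $-\psi(r\xi)$, and let $S=r\p_x$. Both preserve real functions. Define
\[
A:=T+iS,\qquad B:=T-iS .
\]
Their multipliers are $\chi_+(r\xi)$ and $\chi_-(r\xi)$, where $\chi_\pm(\xi)=-\psi(\xi)\pm\xi$. Put
\[
U_{ab}:=\frac{A^aB^bf}{a!\,b!\,f},\qquad u_d:=\max_{a+b=d}|U_{ab}|,\qquad
\Omega_j:=\max_{1\le d\le j}u_d^{1/d}.
\]
Then $U_{ba}=\overline{U_{ab}}$. We call $(a,b)$ \emph{mixed} if $a,b\ge1$. For Cauchy noise $\chi_+\chi_-=0$, so the mixed coefficients vanish.

\subsection{Properties of $f(x,t)$}

Let $q$ be the probability density with $\hat q(\xi)=e^{-\psi(\xi)+\psi(\xi/2)}$. By \eqref{eq:scale}, it is the density of a translate of $L_{1-2^{-\alpha}}$. We have
\begin{equation}\label{eq:semi}
f=q_r*\tilde f,\qquad \tilde f:=f(\cdot,2^{-\alpha}t).
\end{equation}

\begin{Proposition}\label{prop:kernel}
Let $1\le d=a+b\le4N$, and let $l=0$ or $1\le l\le d-2$. Define $\kappa$ by
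\[
\hat\kappa(\xi)=\frac{l!}{a!\,b!}\,\chi_+(\xi)^a\chi_-(\xi)^b\,\xi^{-l}\,\hat q(\xi).
\]
Then $q>0$ and $|\kappa|\le C^dq$ pointwise. If $(a,b)$ is mixed, then $|\kappa|\le\delta C^dq$.
\end{Proposition}
\begin{IEEEproof}
See Appendix~\ref{app:kernel}.
\end{IEEEproof}

Taking $l=0$ and using \eqref{eq:semi}, we get for every input
\begin{equation}\label{eq:point}
u_d\le C^d\quad(1\le d\le4N),\qquad |U_{11}|\le C\delta .
\end{equation}

\subsection{A generating function for the derivatives}

Consider the formal series
\[
\phi:=e^{zA+wB}f=f\cdot(1+U),\qquad U:=\sum_{a+b\ge1}U_{ab}z^aw^b .
\]

\begin{Lemma}\label{lem:gen}
$H$ is $4N$ times continuously differentiable on $t>0$. For $1\le n=a+b\le4N$,
\begin{equation}\label{eq:gen}
\frac{t^nH^{(n)}(t)}{a!\,b!}=\int[z^aw^b]\Phi(\phi)\,\d x ,
\end{equation}
and $t^nH^{(n)}(t)=O(\log t)$ as $t\to\infty$.
\end{Lemma}
\begin{IEEEproof}
Let $F(x,t)$ be the density of $X+L_t$. By \eqref{eq:scale}, $t^k\p_t^kF=(T+vS)^kF$ for a real number $v=v(t)$. By \eqref{eq:point}, all derivatives of $F$ of order at most $4N$ are $O(F)$, locally uniformly in $t$. In particular, the values of $F$ at nearby times are comparable, uniformly in $x$. The corresponding derivatives of $\Phi(F)$ are $O(F(1+|\log F|))$. This is integrable, since $F$ is bounded and has a finite logarithmic moment. Hence we may differentiate under the integral, and every $x$-derivative integrates to zero.

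Now $zA+wB=(z+w)(T+vS)+\ell(z,w)S$ for a linear form $\ell$. Up to translation, $\phi$ is thus the Taylor series of $F(x+r\ell(z,w),t(1+z+w))$. It follows that $\int\Phi(\phi)\d x$ agrees with the Taylor series of $H(t(1+z+w))$ through degree $4N$, which is \eqref{eq:gen}.

Finally, by \eqref{eq:point} the right side of \eqref{eq:gen} is $O(\int f(1+|\log f|)\d x)$. For large $t$ we have $f\le C$, so this is $O(1+\E\log(1+|X+rL_1|))=O(\log t)$.
\end{IEEEproof}

\section{Proof to Theorem~\ref{thm:lower}}\label{sec:lower}

It suffices to treat $n=m$, since the hypothesis for $m$ implies the hypothesis for each smaller order. Take $N=10m$. Fix $t_0>0$ and replace $X$ by $X+L'_{t_0}$, where $L'$ is an independent copy of $L$. Then $H$ is $4N$ times continuously differentiable on $[0,\infty)$, and we must show that $(-1)^mH^{(m)}(0)\ge0$.

By \eqref{eq:scale}, the operators $A,B$ at time $t$ are linear combinations of those at time $t_0$, with coefficients $O(t^{0.9})$ as $t\to0$. Apply \eqref{eq:point} to the original input at time $t_0$, and convolve with the law of $rL_1$. This gives
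\begin{equation}\label{eq:small}
u_d=O(t^{0.9d})\quad\text{as }t\to0,\text{ uniformly in }x,\qquad 1\le d\le4N .
\end{equation}
For a function $G(x,t)$ define
\[
\langle G\rangle:=\int_0^\infty\!\!\int G\,f\,\d x\;t^{-m}\frac{\d t}{t},\qquad
W:=\langle\Omega_{2N}^{4N}\rangle .
\]
By \eqref{eq:point} and \eqref{eq:small}, $W$ is finite, and so is $\langle u_d^p\rangle$ whenever $d\le4N$ and $pd\ge N/2$.

\subsection{Squares and mixed terms}

Let $N<j\le2N$. Split $\phi$ into its terms of total degree at most $j$ and the rest. The square of the rest has degree greater than $2j$. Since $\Phi(1+U)=U+\sum_{k\ge2}(-U)^k/(k(k-1))$, we obtain
\begin{equation}\label{eq:split}
[z^jw^j]\Phi(\phi)=fP_j+fE_j+R_j ,
\end{equation}
with the following three parts.

The part $P_j$ collects the monomials without a mixed factor. Put
\[
V(z):=\sum_{a\ge1}U_{a0}z^a,\qquad v_{jk}:=[z^j]V^k .
\]
Then
\begin{equation}\label{eq:P}
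P_j=\sum_{k,l=1}^j(-1)^{k+l}\frac{(k+l-2)!}{k!\,l!}\,v_{jk}\overline{v_{jl}} .
\end{equation}

The part $E_j$ collects the monomials that have a mixed factor and whose factors all have degree at most $j$. There are at most $C^{a+b}$ ways to write $(a,b)$ as an ordered sum of nonzero pairs of nonnegative integers. Therefore
\begin{equation}\label{eq:E}
|E_j|\le C^N\sum_{\substack{(a,b)\text{ mixed}\\ a+b\le j}}|U_{ab}|\,\Omega_j^{2j-a-b}.
\end{equation}

The last part is
\begin{equation}\label{eq:R}
R_j=\sum_{\substack{a,b\le j\\ a+b>j}}fU_{ab}\,G_{ab},\qquad G_{ab}:=[z^{j-a}w^{j-b}]\Phi'(\phi).
\end{equation}
Every pair in this sum is mixed.

\subsection{Three estimates}

The first estimate is algebraic. It uses all the orders $N<j\le2N$ together, in the spirit of Tur\'an's power sum method \cite{Turan}.

\begin{Lemma}\label{lem:squares}
Each $P_j$ is nonnegative. With $\omega:=\max_{1\le d\le2N}|U_{d0}|^{1/d}$,
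\[
\sum_{N<j\le2N}P_j\ge C^{-N}\omega^{4N}.
\]
\end{Lemma}
\begin{IEEEproof}
See Appendix~\ref{app:squares}.
\end{IEEEproof}

The second is a nonlinear form of the Hardy inequalities used to compare Besov norms defined by Poisson integrals \cite[Ch.~V]{Stein}. It shows that $W$ also controls lower powers of the derivatives.

\begin{Lemma}\label{lem:hardy}
If $d\ge1$, $p\ge2$ and $N/2\le pd\le4N$, then $\langle u_d^p\rangle\le C^NW$.
\end{Lemma}
\begin{IEEEproof}
See Appendix~\ref{app:hardy}.
\end{IEEEproof}

The third says that mixed terms are small compared with $W$.

\begin{Lemma}\label{lem:mixed}
Let $(a,b)$ be mixed and let $d=a+b$.
\begin{itemize}
\item[1.] If $p\ge2$ and $2N\le pd\le4N$, then $\langle|U_{ab}|^p\rangle\le\delta^{p/2}C^NW$.
\item[2.] Let $N<j\le2N$, $j<d\le2j$ and $s=d-j$. Then there is a function $g$ with
\[
fU_{ab}=\frac{S^sg}{s!},\qquad \langle|g/f|^2\rangle\le\delta^2C^NW ,
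\]
and with $S^kg=O(f)$ for $0\le k\le s$.
\end{itemize}
\end{Lemma}
\begin{IEEEproof}
See Appendix~\ref{app:mixed}.
\end{IEEEproof}

\subsection{Completion of the proof}

\begin{IEEEproof}
Let $N<j\le2N$. Lemma~\ref{lem:hardy} gives
\begin{equation}\label{eq:Om}
\langle\Omega_j^{2j}\rangle\le\sum_{d=1}^j\langle u_d^{2j/d}\rangle\le C^NW .
\end{equation}
Apply H\"older's inequality to each term of \eqref{eq:E}, with $p=2j/(a+b)$. Part 1 of Lemma~\ref{lem:mixed} and \eqref{eq:Om} yield
\begin{equation}\label{eq:Ebound}
\langle|E_j|\rangle\le\delta^{1/2}C^NW .
\end{equation}

For a term of \eqref{eq:R}, take $s=a+b-j\ge1$ and $g$ from part 2 of Lemma~\ref{lem:mixed}. Integration by parts gives
\[
\int fU_{ab}G_{ab}\,\d x=(-1)^s\int g\,\frac{S^sG_{ab}}{s!}\,\d x .
\]
There are no boundary terms, because all the products involved, and their first derivatives, are $O(f(1+|\log f|))$. Since $S=(A-B)/(2i)$, we have $S\phi=(\p_z-\p_w)\phi/(2i)$. The chain rule then shows that
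\[
\frac{S^sG_{ab}}{s!}=[z^{j-a}w^{j-b}]\,\frac{(\p_z-\p_w)^s}{(2i)^s\,s!}\log(1+U).
\]
The right side is a combination of coefficients of $\log(1+U)$ of total degree $j$, with total weight at most $(s+1)2^j$. Its modulus is thus at most $C^N\Omega_j^j$. By the Cauchy--Schwarz inequality and \eqref{eq:Om},
\begin{equation}\label{eq:Rbound}
\int_0^\infty\Big|\int R_j\,\d x\Big|\,t^{-m}\frac{\d t}{t}\le\delta C^NW .
\end{equation}

Next, part 1 of Lemma~\ref{lem:mixed} with $p=4N/(a+b)$ gives
\[
W\le\langle\omega^{4N}\rangle+\sum_{\substack{(a,b)\text{ mixed}\\ a+b\le2N}}\langle|U_{ab}|^{4N/(a+b)}\rangle
\le\langle\omega^{4N}\rangle+\delta C^NW .
\]
Together with Lemma~\ref{lem:squares}, this shows that
\begin{equation}\label{eq:Pbound}
\sum_{N<j\le2N}\langle P_j\rangle\ge(C^{-N}-\delta C^N)W .
\end{equation}

Finally, repeated integration by parts in $t$ gives
\[
(2j-m-1)!\,(-1)^mH^{(m)}(0)=\int_0^\infty t^{2j-m-1}H^{(2j)}(t)\,\d t .
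\]
The boundary terms at infinity vanish by Lemma~\ref{lem:gen}, since $m\ge1$. Divide by $(j!)^2$, insert \eqref{eq:gen} and \eqref{eq:split}, and sum over $j$. By \eqref{eq:Ebound}--\eqref{eq:Pbound},
\[
\Bigg(\sum_{N<j\le2N}\frac{(2j-m-1)!}{(j!)^2}\Bigg)(-1)^mH^{(m)}(0)\ge\big(C^{-N}-\delta^{1/2}C^N\big)W .
\]
The right side is nonnegative when $\delta\le C^{-4N}$. Since $N=10m$, both this condition and $\delta\le\delta_0/N$ follow from $\delta\le e^{-C_1m}$ for a large enough $C_1$.
\end{IEEEproof}

\section{Proof to Theorem~\ref{thm:upper}}\label{sec:upper}

The examples are periodic. Passing from periodic examples to the line, and choosing amplitudes so that one group of Fourier terms dominates a high derivative, are ideas used for Gaussian noise in \cite{Hex,ZFGW}. The additional point here is to choose a group that can cancel exactly for Cauchy noise.

Given finitely many complex numbers $c_k$, $k\ge1$, with $\sum_k|c_k|<1/2$, put
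\[
y(x,t):=\sum_kc_ke^{-t\psi(k)-ikx},\qquad
G(t):=\frac1{2\pi}\int_0^{2\pi}\Phi(1+y+\bar y)\,\d x .
\]
The function $G$ is nonnegative and smooth on $[0,\infty)$. Expanding $\Phi$ gives
\begin{equation}\label{eq:G}
G(t)=\sum_{k,l\ge1}(-1)^{k+l}\frac{(k+l-2)!}{k!\,l!}\,\frac1{2\pi}\int_0^{2\pi}y^k\bar y^{\,l}\,\d x .
\end{equation}

\begin{Lemma}\label{lem:transfer}
If $m\ge1$ and $(-1)^mG^{(m)}(t)<0$ for some $t\ge0$, then \eqref{eq:signed} fails at order $m$ for an input with a bounded, compactly supported density.
\end{Lemma}
\begin{IEEEproof}
Let $X_0$ have density $(1+2\Re y(x,0))/(2\pi)$ on $[0,2\pi)$. Let $K$ be independent and uniform on $\{1,\dots,R\}$, and set $X_R=X_0+2\pi K$. Write $X_0+L_t=\Theta+2\pi J$ with $\Theta\in[0,2\pi)$ and $J$ an integer. With $\mathsf H$ denoting discrete entropy,
\[
h(X_R+L_t)=\log(2\pi)-G(t)+\mathsf H(K+J\mid\Theta).
\]
For every integer $b\ge1$,
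\[
\log R\le\mathsf H(K+J\mid\Theta)\le\log(R+2b)+\mathsf H(J\mathbf 1_{|J|>b}).
\]
The variable $J$ has a finite logarithmic moment and hence finite entropy. So the last term tends to zero as $b\to\infty$. Consequently $h(X_R+L_t)-\log(2\pi R)\to-G(t)$ for each $t$, as $R\to\infty$. The hypothesis gives $t,\tau>0$ with $(-1)^m\Delta_\tau^mG(t)<0$. Thus $X_R$ violates \eqref{eq:signed} for large $R$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
\emph{Small $\delta$.} Let $m$ exceed a large absolute constant, and suppose that $m\delta\le1$. We use the frequencies $3,4,5$, for which $|\psi(k)-k|\le C\delta$. Put
\[
\lambda_1=\psi(3)+\psi(5),\qquad\lambda_2=2\psi(4),\qquad\varepsilon=e^{-m/16}.
\]
For $\xi>0$ we have $\psi''(\xi)=\alpha(\alpha-1+i\gamma)\xi^{\alpha-2}$. Since $\lambda_1-\lambda_2$ is a second difference of $\psi$, it follows that $|\lambda_1-\lambda_2|\ge c\delta$. Take
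\[
c_3=\varepsilon^3,\qquad c_4=\varepsilon^4,\qquad
c_5=\tfrac12\varepsilon^5e^{i\theta}\Big(\frac{\Re\lambda_2}{\Re\lambda_1}\Big)^{m/2},
\]
where $\theta$ makes $e^{i\theta}(\lambda_1+\bar\lambda_2)^m$ negative. Since $m\delta\le1$, we have $|c_k|\le C\varepsilon^k$.

In a nonzero term of \eqref{eq:G}, the frequencies taken from $y^k$ and those taken from $\bar y^{\,l}$ have the same sum $n$. Let $G_n$ collect the terms with this sum. The only ways to write $8$ using $3,4,5$ are $3+5$ and $4+4$. Hence
\[
G_8(t)=\tfrac12\big|2c_3c_5e^{-\lambda_1t}+c_4^2e^{-\lambda_2t}\big|^2 .
\]
Use the identity $|\lambda_1+\bar\lambda_2|^2=4\Re\lambda_1\Re\lambda_2+|\lambda_1-\lambda_2|^2$. Our choice of $c_5$ gives
\begin{equation}\label{eq:G8}
(-1)^mG_8^{(m)}(0)=\varepsilon^{16}(2\Re\lambda_2)^m
\Bigg[1-\Big(1+\frac{|\lambda_1-\lambda_2|^2}{4\Re\lambda_1\Re\lambda_2}\Big)^{m/2}\Bigg]
\le-c\,\delta^2\Big(\frac{16}{e}\Big)^m .
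\end{equation}

Each $G_n$ is a sum of exponentials $e^{-\lambda t}$ with $\Re\lambda>0$ and $|\lambda|\le2n(1+C\delta)$. The moduli of their coefficients sum to at most $C^n\varepsilon^{2n}$. Termwise differentiation is therefore justified, and
\[
|G_n^{(m)}(0)|\le C^n\varepsilon^{2n}(2n)^m=\Big(\frac{16}{e}\Big)^mC^n\Big(\frac n8e^{1-n/8}\Big)^m .
\]
For integers $n\ne8$ we have $\frac n8e^{1-n/8}\le\frac98e^{-1/8}<e^{-1/140}$. The series $\sum_nC^n(\frac n8e^{1-n/8})^{m_0}$ converges for a large absolute $m_0$. Thus, for $m\ge m_0$,
\[
\sum_{n\ne8}|G_n^{(m)}(0)|\le Ce^{-m/140}\Big(\frac{16}{e}\Big)^m .
\]
Comparison with \eqref{eq:G8} shows that $(-1)^mG^{(m)}(0)<0$ for $m=\lceil280\log(1/\delta)+C\rceil$, with a suitable absolute $C$. This $m$ satisfies our assumptions when $0<\delta\le\delta_1$, for an absolute $\delta_1>0$. Lemma~\ref{lem:transfer} now applies.

\emph{The range $\delta\ge\delta_1$.} Here we need only a uniform bound on the failing order. For $k\ge1$, the numbers $\psi(k)$ extend continuously to the compact rectangle $0\le\alpha\le2$, $|\beta|\le1$, with $\psi(k)=1$ at $\alpha=0$. Fix a point of this rectangle other than $(1,0)$. Take $c_1=c_3=\varepsilon$ and $c_4=\varepsilon e^{i\theta}$, and let all other coefficients be zero. By \eqref{eq:G},
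\[
G(t)=\varepsilon^2\sum_{k\in\{1,3,4\}}e^{-2k^\alpha t}-2\varepsilon^3\Re\big(e^{-i\theta-\sigma t}\big)+O(\varepsilon^4),
\qquad\sigma=\psi(1)+\psi(3)+\overline{\psi(4)},
\]
and this expansion may be differentiated in $t$.

Let $\Pi(\lambda)=\prod_{k\in\{1,3,4\}}(\lambda-2k^\alpha)$. The number $\Re\sigma=1+3^\alpha+4^\alpha$ is a root of $\Pi$ only when $\alpha=1$. In that case $\Im\sigma=\gamma(3\log3-4\log4)\ne0$. Hence $\Pi(\sigma)\ne0$. Choose $\theta$ so that $e^{-i\theta}\Pi(\sigma)^2>0$. For small $\varepsilon$, the function $\Pi(-\p_t)^2G$ is then negative near $t=0$.

By Bernstein's theorem \cite{Widder}, a completely monotone function is the Laplace transform of a nonnegative measure, and $\Pi(-\p_t)^2$ maps it to a nonnegative function. So $G$ is not completely monotone: $(-1)^mG^{(m)}(t)<0$ for some $m\ge1$ and $t>0$. This strict inequality persists for nearby $(\alpha,\beta)$. Finitely many such neighborhoods cover the compact set $\delta\ge\delta_1$, and Lemma~\ref{lem:transfer} finishes the proof.
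\end{IEEEproof}

\section{Further Discussion}\label{sec:disc}

The two exponential factors have a common origin. The form \eqref{eq:P} is positive definite in the variables $v_{jk}$, but each $v_{jk}$ is a sum in which cancellation can occur. Lemma~\ref{lem:squares} bounds the cost of cancellation across a range of orders by $C^N$. In Section~\ref{sec:upper}, the two decompositions $3+5=4+4$ cancel exactly for Cauchy noise. For any other nearby stable noise they produce a negative term of relative size at least $c\delta^2$, and a derivative of order $m$ isolates this term up to an error $e^{-cm}$.

We have not computed $C_1$, and we make no claim that the constant $280$ is optimal. We do not know whether $M(\alpha,\beta)/\log(1/\delta)$ has a limit as $\delta\to0$. Away from the Cauchy law, Corollary~\ref{cor:law} does not give exact values. In particular, we do not know whether the third and fourth order inequalities of \cite{CG} hold for every symmetric stable noise. All our results concern the line.

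\section{Conclusion}\label{sec:concl}

For Gaussian noise, the inequalities of Cheng and Geng stop at order four. Within the stable family on the line, they can be continued to any prescribed order for all inputs with a finite logarithmic moment. The attainable order is comparable to $\log(4/\delta)$, where $\delta>0$ is the distance of the parameters from those of the Cauchy law.

\appendix

\subsection{Proof to Proposition~\ref{prop:kernel}}\label{app:kernel}

Bounds of this kind are classical for a fixed stable law \cite{BG}. We need their dependence on $d$ and $\delta$.

\begin{IEEEproof}
\emph{A lower bound for $q$.} As $\delta\to0$, Fourier inversion shows that $q$ converges uniformly to a Cauchy density. In particular these laws are tight. The L\'evy density of $L$ is
\[
\pi^{-1}\Gamma(1+\alpha)\sin(\pi\alpha/2)(1\pm\beta)|x|^{-1-\alpha},\qquad\pm x>0 .
\]
Write a variable with density $q$ as an independent sum $Y'+Y''$, where $Y''$ is the sum of the jumps of modulus greater than one. With probability at least $c$ there is no such jump, so tightness passes to $Y'$. Thus $\Pr(|Y'|\le R/2)\ge1/2$ for an absolute $R\ge2$. The event of exactly one large jump gives $q(x)\ge c|x|^{-1-\alpha}$ for $|x|\ge R$. Uniform convergence covers $|x|\le R$. Therefore
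\begin{equation}\label{eq:qlow}
q(x)\ge c(1+|x|)^{-1-\alpha}.
\end{equation}

\emph{Bounds for $\hat\kappa$.} Extend $\psi$ analytically from the positive axis to $|\arg\zeta|\le\pi/6$, and put $\Lambda=\max(|\zeta|,|\zeta|^{-1})$. There
\[
|\psi(\zeta)-\zeta|=\Big|(\alpha-1+i\gamma)\,\zeta\,\frac{\zeta^{\alpha-1}-1}{\alpha-1}\Big|
\le C\delta|\zeta|\Lambda^\delta(1+\log\Lambda).
\]
Hence $|\chi_\pm|\le C|\zeta|\Lambda^{2\delta}$ and $|\chi_+|\le C\delta|\zeta|\Lambda^{\delta+1/8}$. On the negative axis the roles of $\chi_+$ and $\chi_-$ are exchanged.

Let $\eta=\delta$ if $(a,b)$ is mixed, and $\eta=1$ otherwise. Put $n=d-l$. We may assume $2\delta d\le1/8$. Cauchy's estimates on discs of radius $|\xi|/2$ give, for real $\xi\ne0$ and $0\le k\le3$,
\[
\big|\xi^k\p_\xi^k(\chi_+^a\chi_-^b\xi^{-l})\big|\le\eta C^d|\xi|^n\Lambda^{1/4},\qquad
|\xi^k\psi^{(k)}(\xi)|\le C|\xi|\Lambda^{2\delta}.
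\]
Since $|\hat q|\le e^{-|\xi|^\alpha/4}$, the second bound implies $|\xi^k\hat q^{(k)}|\le C(1+|\xi|)^4e^{-|\xi|^\alpha/4}$. Also
\[
\sup_{\xi>0}\xi^{n+7}e^{-\xi^\alpha/4}\le(C(n+7))^{(n+7)/\alpha}\le C^nn!,
\]
because $n\delta\le1$. Finally $l!\,n!/(a!\,b!)\le2^d$. If $n\ge2$, these bounds combine to give
\begin{equation}\label{eq:symbol}
|\xi^k\hat\kappa^{(k)}(\xi)|\le\eta C^d\min(|\xi|^\alpha,|\xi|^{-2}),\qquad0\le k\le3 .
\end{equation}

\emph{Decay of $\kappa$.} By \eqref{eq:symbol}, $|\kappa|\le\eta C^d$. For $|x|\ge30$, take $\tau=\pi/|x|$. Fourier inversion gives
\[
16\pi|\kappa(x)|\le\int|\Delta_\tau^3\hat\kappa|\,\d\xi .
\]
Use \eqref{eq:symbol} with $k=0$ on $|\xi|\le6\tau$, and with $k=3$ elsewhere. The integral is at most
\[
\eta C^d\Big(\tau^{1+\alpha}+\tau^3\int_{3\tau}^\infty\xi^{\alpha-3}\d\xi\Big)\le\eta C^d\tau^{1+\alpha}.
\]
With \eqref{eq:qlow}, this proves the proposition when $n\ge2$.

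The remaining case is $d=1$, $l=0$. Here $\hat\kappa=\chi_\pm\hat q$ is integrable, and we write it as $\chi_\pm+\chi_\pm(\hat q-1)$. The second summand is at most $C|\xi|^\alpha$ on $|\xi|\le1$, and its third derivative is at most $C|\xi|^{\alpha-3}$ for all $\xi\ne0$. The preceding estimate applies to it. For the first summand, third differences annihilate linear functions. By \eqref{eq:scale} and $|\psi'''|\le C|\xi|^{\alpha-3}$,
\[
\int|\Delta_\tau^3\chi_\pm|\,\d\xi=\tau^{1+\alpha}\int|\Delta_1^3\psi|\,\d\xi\le C\tau^{1+\alpha}.
\]
This gives the same conclusion.
\end{IEEEproof}

\subsection{Proof to Lemma~\ref{lem:squares}}\label{app:squares}

\begin{IEEEproof}
Vandermonde's identity gives
\[
\frac{(k+l-2)!}{k!\,l!}=\frac1{kl}\sum_{s\ge1}\binom{k-1}{s-1}\binom{l-1}{s-1}.
\]
Hence
\[
P_j=\sum_{s=1}^j|Y_{js}|^2,\qquad Y_{js}:=\sum_{k=s}^j\frac{(-1)^k}{k}\binom{k-1}{s-1}v_{jk}.
\]
By binomial inversion, $v_{jk}=k\sum_{s=k}^j(-1)^s\binom{s-1}{k-1}Y_{js}$. Thus $|v_{jk}|\le j2^jP_j^{1/2}$. Since $\omega\le C$ by \eqref{eq:point}, it suffices to find $N<j\le2N$ and $k\le j$ with
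\begin{equation}\label{eq:turan}
|v_{jk}|\ge C^{-N}\omega^j .
\end{equation}

We may assume $\omega>0$ and rescale $z$ so that $\omega=1$. Let $\eta$ be the maximum of $|v_{jk}|$ over the indicated range. If a coefficient of $V$ of degree in $(N,2N]$ has modulus one, then $\eta\ge1$.

Otherwise, let $V^-$ and $V^+$ be the parts of $V$ of degrees in $[0,N]$ and $(N,2N]$. Some coefficient of $V^-$ has modulus one. So there are $|z_0|=1$ and $|\lambda|\le1$ with $\lambda V^-(z_0)=1$. Let $Q^-$ and $Q^+$ be the corresponding parts of $(1-\lambda V)^{-1}=\sum_k\lambda^kV^k$. Write $\|\cdot\|$ for the sum of the moduli of the coefficients. Then
\[
\|V^-\|\le N,\qquad\|V^+\|\le N\eta,\qquad\|Q^+\|\le2N^2\eta,\qquad\|Q^-\|\le2^N .
\]
The last bound follows by majorizing $V$, through degree $N$, by $z/(1-z)$. Moreover,
\[
(1-\lambda V^-)Q^--1\equiv\lambda V^+Q^--(1-\lambda V^-)Q^+\pmod{z^{2N+1}} .
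\]
The left side is a polynomial of degree at most $2N$ whose value at $z_0$ is $-1$. Therefore
\[
1\le\eta\big(N2^N+2N^2(N+1)\big),
\]
which proves \eqref{eq:turan}.
\end{IEEEproof}

\subsection{Proof to Lemma~\ref{lem:hardy}}\label{app:hardy}

\begin{IEEEproof}
By \eqref{eq:scale},
\[
t\p_tf=\Big(T+\frac\gamma\alpha S\Big)f,\qquad t\p_tT=T+\frac\gamma\alpha S,\qquad t\p_tS=\frac1\alpha S .
\]
So $t\p_tA-A$ and $t\p_tB-B$ are multiples of $A-B$, with coefficients of modulus at most $C\delta$. Also, $T+\gamma S/\alpha$ is a combination of $A$ and $B$ with coefficients of modulus at most $2/3$. The product rule gives, for $a+b=d\ge1$,
\[
\big|t\p_t(fU_{ab})-d\,fU_{ab}\big|\le C\delta d\,fu_d+\tfrac23(d+2)fu_{d+1},\qquad|t\p_tf|\le2fu_1 .
\]
Thus $fu_d$ is locally Lipschitz in $t$, and almost everywhere
\[
t\p_t(fu_d)\ge f\big(\tfrac9{10}d\,u_d-2d\,u_{d+1}\big).
\]
Write $fu_d^p=(fu_d)^pf^{1-p}$, and note that $m=N/10\le pd/5$. We obtain
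\[
t\p_t\big(t^{-m}fu_d^p\big)\ge pd\,t^{-m}f\big(\tfrac7{10}u_d^p-2u_d^{p-1}u_{d+1}-2u_1u_d^p\big).
\]
Integrate against $\d t/t$ and then in $x$. The boundary terms vanish by \eqref{eq:point} and \eqref{eq:small}, so
\[
\tfrac7{10}\langle u_d^p\rangle\le2\langle u_d^{p-1}u_{d+1}\rangle+2\langle u_1u_d^p\rangle .
\]

Where $u_1\le1/10$, the last integrand satisfies $2u_1u_d^p\le u_d^p/5$. Elsewhere $\Omega_{2N}>1/10$, and \eqref{eq:point} gives $u_1u_d^p\le C^N\Omega_{2N}^{4N}$. Hence
\[
\langle u_d^p\rangle\le4\langle u_d^{p-1}u_{d+1}\rangle+C^NW .
\]
Using $4x^{p-1}y\le x^p/2+8^py^p$ for $x,y\ge0$, we conclude that
\[
\langle u_d^p\rangle\le16^p\langle u_{d+1}^p\rangle+C^NW .
\]

Iterate this inequality until the index reaches $d'=\lceil4N/p\rceil$. Since $p\ge2$, we have $d'\le2N$. There are at most $4N/p$ steps, so the accumulated factor is at most $16^{4N}$. At the last index $4N\le pd'\le8N$, and therefore $u_{d'}^p\le\Omega_{2N}^{pd'}\le C^N\Omega_{2N}^{4N}$. The lemma follows.
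\end{IEEEproof}

\subsection{Proof to Lemma~\ref{lem:mixed}}\label{app:mixed}

\begin{IEEEproof}
Let $0\le s\le d-3$, and put $l=d-2$ and $k=l-s\ge1$. Take $\kappa$ from Proposition~\ref{prop:kernel}. By \eqref{eq:semi},
\[
fU_{ab}=i^l\,\kappa_r*\frac{S^l\tilde f}{l!}=\frac{S^sg}{s!},\qquad
g:=i^l\,\frac{s!\,k!}{l!}\,\kappa_r*\frac{S^k\tilde f}{k!}.
\]
Let $\tilde u_k$ denote $u_k$ at time $2^{-\alpha}t$, where the scale is $r/2$. Expanding $S$ in the operators $A,B$ at that time gives $|S^k\tilde f|/k!\le(k+1)\tilde f\tilde u_k$. Since $s!\,k!\le l!$,
\[
|g|\le\delta C^d\,q_r*(\tilde f\tilde u_k).
\]
The same reasoning and \eqref{eq:point} show that $Sg,\dots,S^sg$ and $g$ are $O(f)$.

Because $f=q_r*\tilde f$, Jensen's inequality gives
\[
f|g/f|^p\le(\delta C^d)^p\,q_r*(\tilde f\tilde u_k^p).
\]
Integrate in $x$ and $t$, and change the time variable. This yields
\begin{equation}\label{eq:dp}
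\langle|g/f|^p\rangle\le(\delta C^d)^p\langle u_k^p\rangle .
\end{equation}

For part 2, take $p=2$ and $s=d-j$, so that $k=j-2$. Then apply Lemma~\ref{lem:hardy} to \eqref{eq:dp}.

For part 1 with $d\ge3$, take $s=0$. Then $g/f=U_{ab}$ and $k=d-2\ge d/3$. Hence $2N/3\le pk\le4N$, and Lemma~\ref{lem:hardy} gives the bound $\delta^pC^NW$. If $d=2$, then $N\le p\le2N$, and \eqref{eq:point} gives $|U_{11}|^p\le(C\delta)^{p/2}u_2^{p/2}$. Lemma~\ref{lem:hardy} with exponent $p/2$ completes the proof.
\end{IEEEproof}

\end{document}
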